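# Sharp size and FDR bounds for exact two-sample tests under positively dependent counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing in the discrete paradigm often uses p-values of Binomial tests or Fisher's exact tests, which are computed as if the two counts being compared were independent. We determine how much positive dependence between the counts can inflate the error of such tests. Consider any family of monotone pairwise comparisons among any number of counts, with rejection probability at most $\alpha\le 1/2$ under independence. If the counts are multivariate totally positive of order two, the rejection probability is at most $1-\sqrt{1-2\alpha}$. This bound is sharp, and it is about $0.0513$ when $\alpha=0.05$. For two counts, the sharp inflation factor is $2$ under regression dependence and $e$ under association or quadrant dependence. For independent pairs of associated counts, the worst-case false discovery rate (FDR) of the Benjamini–Hochberg procedure based on either test is exactly $\min\{1,e\alpha\}$. For balanced designs and Gaussian copulas with non-negative correlation, both tests remain conservative, but they need not be so given the total count.

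## 1 Introduction

Multiple testing with count data is usually based on the Binomial test (BT) for two Poisson means or Fisher's exact test (FET) for two Binomial means. Chen, Doerge and Sarkar (2020) proposed a weighted FDR procedure for this setting. It groups hypotheses by their null distributions, in practice by total counts, and applies the "BH" procedure of Benjamini and Hochberg (1995) to weighted p-values. Like other FDR procedures for discrete data, it starts from the super-uniformity of null p-values.

That property is derived from the independence of the two counts in each pair. However, the simulation under dependence in Chen et al. (2020, Section 3.2) generates both counts of a pair from one Normal variable. The authors observed very small FDRs and left the cause open. Dependence within a pair also arises in practice, from matching, shared batches, or events recorded in both samples.

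This raises a question that does not seem to have been studied: *how far from super-uniform can these p-values be when the counts have the right marginal distributions but are positively dependent?* The usual reply is that positive correlation reduces the variance of a difference, so ignoring it is safe. This argument needs joint Normality, and we will see that its conclusion can fail however large the counts are.

### 1.1 Main contributions

We answer the question for the standard notions of positive dependence. For a monotone test of size at most $\alpha\le1/2$ under independence, the bounds are as follows.

| Dependence between the counts | Bound on the size | Sharpness |
|---|---|---|
| Gaussian copula with $\rho\ge0$, balanced design | $\alpha$ | size is largest at $\rho=0$ |
| Total positivity | $1-\sqrt{1-2\alpha}$ | every $\alpha$ |
| Regression dependence | $2\alpha$ | every $\alpha$ |
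| Association or quadrant dependence | $e\alpha$ | as $\alpha\to0$, already for BT and FET |

The main result is the second row. It holds unchanged for any number of counts and any number of overlapping comparisons. The last row also extends to any number of associated counts, up to a factor that tends to $1$ as $\alpha\to0$, uniformly in the dimension.

We then obtain FDR bounds for the BH procedure and explain the small FDRs mentioned above. We also show that grouping by total counts can destroy FDR control in a model where the BH procedure keeps it.

### 1.2 Relation to existing results on testing under dependence

The closest earlier results fall into three classes.

- Class I: results on dependence *between* tests whose p-values are assumed to be marginally valid; see Šidák (1967), Sarkar (1998), Benjamini and Yekutieli (2001), Chi, Ramdas and Wang (2025), and Lyu and Wang (2026). Here marginal validity is itself in question.
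- Class II: asymptotic results on ignored pairing, such as Hollander, Pledger and Lin (1974) for the Wilcoxon test. The exact theory reviewed by Fay and Hunsberger (2021) assumes independent samples.
- Class III: inequalities that compare a positively dependent vector with its independent version; see Lehmann (1966), Esary, Proschan and Walkup (1967), Shaked (1977), and Karlin and Rinott (1980). These apply to orthants, products of monotone functions, or positive definite kernels. The acceptance region of a two-sample test is a band, whose indicator is in general none of these.

Our proof of the main bound uses a variant of the four functions theorem due to Ruozzi (2012), who introduced it to bound partition functions of graphical models. The averaging that produces the upper bound $e$ is the randomized doubling device surveyed by Chrobak and Kenyon-Mathieu (2006).

### 1.3 Organization of article

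Section 2 gives the setting and the size bounds. Section 3 gives three applications to multiple testing, and Section 4 concludes. The theorems are proved in the appendices.

## 2 Size of monotone tests under positive dependence

### 2.1 Testing Poisson means or Binomial means with dependent counts

Let $\mathbb N=\{0,1,\dots\}$ and let $X=(X_1,\dots,X_k)$ be a random vector in $\mathbb N^k$. Throughout, $Y$ denotes a vector with *independent* coordinates and the same marginal distributions as $X$.

We call $A\subset\mathbb N^k$ a *comparison region* if it is a union of sets of the form
$$
\{x:\ x_i\ge a,\ x_j\le b\},\qquad i\ne j. \tag{1}
$$
For $k=2$, a *monotone test* is one whose rejection region is a disjoint union $A^+\cup A^-$, where either part may be empty. Here $A^+$ is closed under increasing $x_1$ and decreasing $x_2$, and $A^-$ is closed under the opposite moves. This is essentially the convexity condition of Barnard (1947). Such a region is a comparison region.

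The BT and FET are monotone tests. To see this, let $S_n$ have the null distribution of the first count given the total $n$. It is Binomial for the BT, with any known ratio of exposures, and hypergeometric for FET. Put
$$
p^+=\Pr(S_{x_1+x_2}\ge x_1),\qquad p^-=\Pr(S_{x_1+x_2}\le x_1),\qquad p=\min\{1,2p^+,2p^-\}.
$$
Sequential sampling gives a coupling with $S_n\le S_{n+1}\le S_n+1$. So $p^+$ is non-increasing in $x_1$ and non-decreasing in $x_2$, and the reverse holds for $p^-$. Since $p^++p^-\ge1$, the region $\{p\le t\}$ defines a monotone test for each $t<1$.

A design is *balanced* if the exposures, or the numbers of trials, are equal. In that case $p$ is the two-sided p-value used by Chen et al. (2020), and $p=1$ whenever $x_1=x_2$.

### 2.2 Notions of positive dependence

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

- A function $f\ge0$ is *multivariate totally positive of order two* (MTP$_2$, or TP$_2$ for two variables) if $f(x)f(x')\le f(x\vee x')f(x\wedge x')$ for all $x,x'$. A vector is MTP$_2$ if its probability mass function or density is.
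- A pair is *regression dependent* if $\Pr(X_2\le b\mid X_1=a)$ is non-increasing in $a$ for every $b$.
- A vector is *associated* if any two increasing events are non-negatively correlated.
- A pair is *quadrant dependent* if $\Pr(X_1\ge a,X_2\le b)\le\Pr(X_1\ge a)\Pr(X_2\le b)$ for all $a,b$.

For pairs, each notion implies the next. Independent variables are associated, and non-decreasing functions of associated variables are associated (Esary et al., 1967). We also use three consequences of the four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980):

- **P1)** Summing an MTP$_2$ function over some of its variables gives an MTP$_2$ function.
- **P2)** A discrete vector is MTP$_2$ if each of its coordinates is a non-decreasing function of a single coordinate of an MTP$_2$ vector.
- **P3)** An MTP$_2$ vector is associated.

For example, a Normal vector with independent blocks and equal non-negative correlations within each block is MTP$_2$. By P2), so are counts generated from it by quantile transforms.

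### 2.3 A sharp bound under total positivity

Define $\Psi(t)=1-\sqrt{1-2t}$ for $0\le t\le1/2$, and $\Psi(t)=1$ for $t>1/2$.

**Theorem 1.** *Let $X$ be MTP$_2$ and let $A$ be a comparison region with $\Pr(Y\in A)\le\alpha$. Then*
$$
\Pr(X\in A)\le\Psi(\alpha). \tag{2}
$$
*For every $\alpha$, the bound cannot be lowered, even for monotone tests with $k=2$.*

Theorem 1 says that the inflation is of second order, since $\Psi(\alpha)=\alpha+\alpha^2/2+O(\alpha^3)$. It is removed by testing at level $\alpha-\alpha^2/2$. Equivalently, if $p$ is the p-value of a BT or FET for a TP$_2$ null pair, balanced or not, then $\Psi(p)$ is super-uniform.

The bound does not involve $k$. Suppose several samples are compared by monotone tests, for instance each with a shared control, or all with each other. The event that some true null hypothesis is rejected is then a comparison region. So a single-step procedure with familywise error rate at most $0.05$ for independent samples has familywise error rate below $0.0514$ for MTP$_2$ samples. This covers critical values calibrated jointly under independence, which a union bound over the comparisons would not.

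### 2.4 Sharp bounds under weaker dependence

**Theorem 2.** *Suppose $\Pr(Y\in A)\le\alpha<1$.*

1. *If $k=2$, $A$ is the rejection region of a monotone test, and $X$ is regression dependent, then $\Pr(X\in A)\le2\alpha$. This is sharp for every $\alpha\le1/2$.*
2. *If $k=2$, $A$ is the rejection region of a monotone test, and $X$ is quadrant dependent, then $\Pr(X\in A)\le e\alpha$.*
3. *If $k$ is arbitrary, $A$ is a comparison region, and $X$ is associated, then*
$$
\Pr(X\in A)\le e\alpha\left(1+\frac{C}{\log(1/\alpha)}\right)
$$
*for an absolute constant $C$.*
4. *For the two-sided p-value of the balanced BT,*
$$
\lim_{t\to0}\ \sup\frac{\Pr(p\le t)}{t}=e,
$$
*where the supremum is over exchangeable, associated pairs with Poisson marginals. The same holds for the balanced FET and Binomial marginals.*

So Theorem 1 does not follow from the positive correlation of increasing events. Under association alone, the BT can reject almost $e$ times too often.

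### 2.5 Conservativeness for balanced designs

Two mass functions on $\mathbb N$ *cross at most once* if, for some $c$, their difference is non-positive on $\{x\le c\}$ and non-negative on $\{x>c\}$, or the reverse. This holds for any two members of a family with monotone likelihood ratio.

A pair with common marginal CDF $F$ has a *Gaussian copula with correlation $\rho$* if $X_s=F^{-1}(\Phi(Z_s))$ for $s=1,2$. Here $\Phi$ is the standard Normal CDF and $(Z_1,Z_2)$ is standard bivariate Normal with correlation $\rho$.

**Theorem 3.** *Let $A$ be the rejection region of a monotone test that accepts whenever $x_1=x_2$.*

1. *Suppose that, given a variable $W$, the counts $X_1,X_2$ are independent with a common mass function $f_W$. If any two of the $f_w$ cross at most once, then $\Pr(X\in A)\le\Pr(Y\in A)$.*
2. *Under a Gaussian copula with any common marginal, $\Pr(X\in A)$ is non-increasing in $\rho\in[0,1]$ and is $0$ at $\rho=1$.*
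3. *The assumption in part 1 cannot be replaced by TP$_2$. For each $t\in(0,1)$, there is a TP$_2$ pair with equal Poisson marginals for which the BT has $\Pr(p\le t)>t$.*

Hence the null p-values of the balanced BT and FET are super-uniform under every Gaussian copula with $\rho\ge0$, for all means and sample sizes.

Part 1 also covers the common shock model $X_s=W+V_s$, where $V_1,V_2$ are independent Poisson variables with equal means. This is because shifts of a log-concave mass function have monotone likelihood ratio.

## 3 Three applications to multiple testing with discrete data

There are now $m$ pairs of counts, and the $i$th pair is tested by the BT or FET with p-value $p_i$. Let $\pi_0$ be the proportion of true null hypotheses.

### 3.1 Application to the BH procedure

**Theorem 4.** *Assume the $m$ pairs are mutually independent, and run the BH procedure at level $\alpha\le1/2$. Its FDR is at most*

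- *$\pi_0\alpha$, if every null pair is balanced and satisfies the assumption of Theorem 3(1) or 3(2);*
- *$\pi_0\Psi(\alpha)$, if every null pair is TP$_2$;*
- *$2\pi_0\alpha$, if every null pair is regression dependent;*
- *$e\pi_0\alpha$, if every null pair is quadrant dependent.*

*For balanced BTs, and also for balanced FETs, the supremum of the FDR over $m$ and over associated pairs equals $\min\{1,e\alpha\}$.*

At $\alpha=0.05$, the FDR is thus below $0.0514$ for TP$_2$ pairs, while its supremum for associated pairs is about $0.136$. For TP$_2$ pairs, any procedure that is conservative for independent super-uniform null p-values remains so when applied to the $\Psi(p_i)$.

### 3.2 Application to a simulation design under dependence

In the design described by Chen et al. (2020, Section 3.2), both counts of pair $i$ are quantiles of their marginal distributions at the same level $u_i$. The design is balanced, so each null pair is the case $\rho=1$ of Theorem 3(2). Its two counts are equal and its p-value is $1$.

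Consequently, any procedure that never rejects a p-value of $1$ has FDR zero in this design, whatever the correlations between hypotheses. Small FDRs there are therefore not evidence of robustness to those correlations. Theorem 3(2) shows that the effect is gradual: null p-values increase stochastically as $\rho$ moves from $0$ to $1$.

### 3.3 Application to grouping by total counts

Theorems 1–3 are unconditional. Grouping by total counts relies on super-uniformity *given* the total, and this can fail even when Theorem 3 applies.

Consider the adaptive group BH procedure of Hu, Zhao and Zhou (2010), with the proportion estimator of Storey, Taylor and Siegmund (2004). Suppose group $j$ has $N_j$ members, of which $R_j$ have p-values at most $\lambda$. Set
$$
\hat\pi_j=\min\left\{1,\frac{N_j-R_j+1}{N_j(1-\lambda)}\right\},\qquad
\hat\pi=\frac1m\sum_jN_j\hat\pi_j,\qquad
w_j=\frac{\hat\pi_j(1-\hat\pi)}{1-\hat\pi_j}, \tag{3}
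$$
with $w_j=\infty$ if $\hat\pi_j=1$. Each p-value is multiplied by the weight of its group, and the BH procedure is applied.

**Theorem 5.** *Let a pair have Poisson marginals with mean $\mu$ and a Gaussian copula with $0<\rho<1$. For each fixed $n$,*
$$
\lim_{\mu\to\infty}\Pr(X_1=x\mid X_1+X_2=n)=\binom nx^{1/(1+\rho)}\Big/\sum_{y=0}^n\binom ny^{1/(1+\rho)}. \tag{4}
$$
*Further, for any $\alpha,\lambda\in(0,1)$, there are $n$ and $\mu$ with the following property. If $m$ independent such null pairs are split into two groups according to whether the total exceeds $n$, then the FDR of the procedure with weights (3) tends to $1$ as $m\to\infty$.*

The limit (4) is overdispersed, although the dependence is positive. For $n=6$ and $\rho=1/2$, it gives probability about $0.071$ to the p-value $1/32$. In the same model the BH procedure is conservative for every $m$.

The offending totals are very rare, so the example needs an extremely large $m$. It shows that Theorem 4 cannot extend to all procedures that group by totals. It concerns the plug-in weights (3), and we make no such claim for the main weights of Chen et al. (2020).

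## 4 Discussion

The cost of ignoring positive dependence between samples is determined by the kind of dependence. It is zero for balanced Gaussian copula models, of second order under total positivity, and a constant factor under weaker notions.

Several questions remain. The bounds $\Psi(\alpha)$ and $2\alpha$ are sharp over monotone tests, but we have not determined the worst cases for the BT and FET themselves under these two notions. We do not know whether the unbalanced BT and FET are conservative under a Gaussian copula, where we only have (2). Finally, in unbalanced designs our results concern doubled one-sided p-values. Two-sided p-values that order outcomes by null probability are covered only when their rejection regions are monotone.

## Appendix A. Proof of Theorem 1

The following conventions are also used in Appendix B. There are countably many sets (1). By continuity from below, it suffices to treat a finite union
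$$
A=\bigcup_r\{x:\ x_{i_r}\ge a_r,\ x_{j_r}\le b_r\},\qquad i_r\ne j_r.
$$
Its *decoupled version* reads the two conditions from different vectors:
$$
\tilde A=\bigcup_r\{(x,x'):\ x_{i_r}\ge a_r,\ x'_{j_r}\le b_r\}.
$$
Let $X'$ and $Y'$ be copies of $X$ and $Y$, with all four vectors independent.

**Lemma 1.** *If $X$ is associated, then*
$$
\Pr\{(X,X')\in\tilde A\}\le\Pr\{(Y,Y')\in\tilde A\}\le\Pr(Y\in A).
$$

*Proof.* For fixed $x'$, the set $\{x:(x,x')\notin\tilde A\}$ is a lower orthant. By association, its probability under $X$ is at least its probability under $Y$. So replacing $X$ by $Y$ does not decrease the probability of $\tilde A$. For fixed $x$, the set $\{x':(x,x')\notin\tilde A\}$ is an upper orthant, so $X'$ can then be replaced by $Y'$. This proves the first inequality.

For the second, replace $Y_i'$ by $Y_i$ for $i=1,\dots,k$ in turn. At stage $i$, condition on $Y_l$ and $Y'_l$ for all $l\ne i$. Since $i_r\ne j_r$ for every $r$, the event is either certain or of the form $\{Y_i\ge a\}\cup\{Y_i'\le b\}$, with possibly infinite $a,b$.

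Put $s=\Pr(Y_i\ge a)$ and $t=\Pr(Y_i\le b)$. The conditional probability is $s+t-st$ before the replacement and $\min\{1,s+t\}$ after it, so it does not decrease. After the last stage, the event is $\{Y\in A\}$. ∎

The next lemma is the two-copy case of a theorem of Ruozzi (2012). We include its short proof.

**Lemma 2.** *Let $g$ be an MTP$_2$ function on $\{0,1\}^{2N}$, and let $h_1,h_2\ge0$ be functions on $\{0,1\}^N$. If $g(s,s')\le h_1(s\vee s')h_2(s\wedge s')$ for all $s,s'$, then $\sum g\le(\sum h_1)(\sum h_2)$.*

*Proof.* Let $N=1$, and put $M=h_1(1)h_2(0)$ and $M'=h_1(0)h_2(1)$. Both $g(0,1)$ and $g(1,0)$ are at most $M$, and
$$
g(0,1)g(1,0)\le g(0,0)g(1,1)\le MM'.
$$
If $M>0$, expanding $\{M-g(0,1)\}\{M-g(1,0)\}\ge0$ gives $g(0,1)+g(1,0)\le M+M'$. This inequality is trivial if $M=0$. Adding the bounds for $g(0,0)$ and $g(1,1)$ proves the claim.

For $N>1$, fix the first $N-1$ coordinates of $s$ and $s'$, and apply the case $N=1$ to the last coordinates. This shows that the assumed inequality still holds after the last coordinates are summed out of $g$, $h_1$ and $h_2$. The summed $g$ is MTP$_2$ by P1), and induction completes the proof. ∎

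We now prove the theorem in three steps.

**Step 1.** Let $\xi\in\{0,1\}^N$ list the indicators $\xi_{u_r}=\mathbf 1\{X_{i_r}\ge a_r\}$ and $\xi_{v_r}=\mathbf 1\{X_{j_r}>b_r\}$. Its mass function $f$ is MTP$_2$ by P2). Also, $X\notin A$ if and only if $\xi_{u_r}\le\xi_{v_r}$ for all $r$. Define
$$
h(s)=f(s)\prod_r\mathbf 1\{s_{u_r}\le s_{v_r}\},
$$
$$
g(s,s')=f(s)f(s')\prod_r\mathbf 1\{s_{u_r}\le s'_{v_r}\}\,\mathbf 1\{s'_{u_r}\le s_{v_r}\}.
$$
The function $g$ is a product of MTP$_2$ functions and hence is MTP$_2$.

The inequalities $s_u\le s'_v$ and $s'_u\le s_v$ imply $s_u\vee s'_u\le s_v\vee s'_v$ and $s_u\wedge s'_u\le s_v\wedge s'_v$. Together with the MTP$_2$ property of $f$, this gives $g(s,s')\le h(s\vee s')h(s\wedge s')$. Lemma 2 now yields
$$
\Pr\{(X,X')\notin\tilde A,\ (X',X)\notin\tilde A\}\le\Pr(X\notin A)^2. \tag{5}
$$

**Step 2.** By the union bound, the left side of (5) is at least $1-2\Pr\{(X,X')\in\tilde A\}$. By P3) and Lemma 1, this is at least $1-2\alpha$. Hence $\Pr(X\notin A)^2\ge1-2\alpha$, which is (2).

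**Step 3.** For sharpness, fix $0<\beta<\Psi(\alpha)$. Let $X_1=X_2$ be uniform on $\{1,\dots,n\}$, which gives a TP$_2$ pair. Let $A=\{x_1\ge x_2,\ x_1>(1-\beta)n\}$. As $n\to\infty$,
$$
\Pr(X\in A)\to\beta,\qquad \Pr(Y\in A)\to\int_{1-\beta}^1u\,du=\beta-\beta^2/2<\alpha .
$$
This completes the proof. ∎

## Appendix B. Proof of Theorem 2

The bounds in parts 1 and 2 are linear and $A^+,A^-$ are disjoint, so the two regions can be treated separately.

### B.1 Proof of part 1

For $x,x'$ in the support of $X_1$, put $q(x',x)=\Pr\{(x',X_2)\in A^+\mid X_1=x\}$. Let $x'\ge x$. Monotonicity of $A^+$ gives $q(x',x)\ge q(x,x)$, and regression dependence gives $q(x',x)\ge q(x',x')$. So $q(x',x)+q(x,x')\ge q(x,x)$ for either order of $x$ and $x'$.

Averaging over two independent copies of $X_1$ gives $2\Pr(Y\in A^+)\ge\Pr(X\in A^+)$. For $A^-$, the same argument applies with $x'\le x$.

For sharpness, fix $\beta<2\alpha$ and let $X_1$ be uniform on $\{1,\dots,n\}$. By an independent coin toss, set $X_2=X_1$ with probability $\beta$ and $X_2=n+1$ otherwise. The pair is regression dependent. For $A=\{x_2\le x_1\}$, we have $\Pr(X\in A)=\beta$, while $\Pr(Y\in A)=\beta(n+1)/(2n)\le\alpha$ for large $n$. ∎

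### B.2 Proof of part 2

Quadrant dependence is symmetric in the two coordinates, so it suffices to treat $A^+=\{x_2\le\psi(x_1)\}$ with $\psi$ non-decreasing. Put
$$
S(x)=\Pr(X_1\ge x),\qquad G(x)=\Pr\{X_2\le\psi(x)\},\qquad x(s)=\max\{x:S(x)\ge s\}.
$$
If $V$ is uniform on $(0,1)$, then $x(V)$ has the distribution of $X_1$. Hence $\Pr(Y\in A^+)=\int_0^1G(x(s))\,ds$.

Let $E_s=\{X\in A^+,\ s\le S(X_1)<es\}$. On $E_s$ we have $X_1\le x(s)$, and so $X_2\le\psi(x(s))$. The event $\{S(X_1)<es\}$ is an upper tail of $X_1$ with probability at most $es$. Quadrant dependence therefore gives $\Pr(E_s)\le es\,G(x(s))$.

Since $\int_0^1\mathbf 1\{s\le z<es\}\,ds/s=1$ for every $z\in(0,1]$,
$$
\Pr(X\in A^+)=\int_0^1\Pr(E_s)\,\frac{ds}s\le e\Pr(Y\in A^+).\qquad∎
$$

### B.3 Proof of part 3

We may assume that $\alpha$ is below a small absolute constant, since the other cases follow by enlarging $C$. We split $A$ into pieces to which part 2 applies and which are nearly disjoint under independence.

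**Step 1.** Call a union $B$ of sets (1) a *star* if all its members have the same $i$, or all have the same $j$.

In the first case, $X\in B$ if and only if $X_i\ge Z$. Here $Z=\min\{a_r:X_{j_r}\le b_r\}$, the minimum is over the members of $B$, and $\min\varnothing=\infty$. The variable $Z$ takes finitely many values and is a non-decreasing function of $X$, so $(X_i,Z)$ is quadrant dependent. Part 2 and Lemma 1 give
$$
\Pr(X\in B)\le e\Pr\{(X,X')\in\tilde B\}\le e\Pr\{(Y,Y')\in\tilde B\}. \tag{6}
$$
The second case is symmetric.

**Step 2.** Define
$$
d_i(y)=\Pr(Y'_{j_r}\le b_r\text{ for some }r\text{ with }i_r=i,\ a_r\le y),
$$
$$
d'_j(y)=\Pr(Y_{i_r}\ge a_r\text{ for some }r\text{ with }j_r=j,\ b_r\ge y).
$$
The function $d_i$ is non-decreasing and $d_j'$ is non-increasing. Let $D=\max_id_i(Y_i)$ and $D'=\max_jd'_j(Y'_j)$. Since $D\le\Pr\{(Y,Y')\in\tilde A\mid Y\}$, Lemma 1 gives $\mathbb E D\le\alpha$. Likewise $\mathbb E D'\le\alpha$.

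Thus $h(\epsilon)=\Pr(D\ge\epsilon)+\Pr(D'\ge\epsilon)$ has integral at most $2\alpha$ over $(0,1)$. Averaging $\epsilon h(\epsilon)$ against $d\epsilon/\epsilon$, we find $\epsilon\in[\alpha^{1/3},\alpha^{1/6}]$ for which $h=h(\epsilon)$ satisfies
$$
\epsilon h\le\frac{12\alpha}{\log(1/\alpha)},\qquad h\le\frac{2\alpha}{\epsilon}\le2\alpha^{2/3}. \tag{7}
$$

Split the members of $A$ into stars as follows.

- Those with $d_{i_r}(a_r)\ge\epsilon$ are grouped by $i_r$.
- Among the rest, those with $d'_{j_r}(b_r)\ge\epsilon$ are grouped by $j_r$.
- The remaining ones, called *light*, are grouped by the ordered pair $(i_r,j_r)$.

Let $N$ be the number of stars $B$ with $(Y,Y')\in\tilde B$. By (6), $\Pr(X\in A)\le e\,\mathbb E N$. By Lemma 1, $\Pr(N\ge1)\le\alpha$. Since $N\le\mathbf 1\{N\ge1\}+\binom N2$, it remains to show that $\mathbb E\binom N2=O(\alpha/\log(1/\alpha))$.

**Step 3.** If independent events have a union of probability $u\le1/2$, their probabilities sum to at most $-\log(1-u)\le2u$. We use this fact twice.

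Let $J$ count how many of the independent events $\{d_i(Y_i)\ge\epsilon\}$ and $\{d'_j(Y'_j)\ge\epsilon\}$ occur. Then $\mathbb E J\le2h$, and the stars of the first two kinds contribute at most $J$ to $N$.

Let $T_{ij}$ be the event that $(Y,Y')$ lies in the decoupled light star $(i,j)$. It depends only on $(Y_i,Y'_j)$. Put $L=\sum_{i,j}\mathbf 1_{T_{ij}}$ and $\ell=\mathbb E L$, so that $N\le J+L$.

Given $Y_i$, the events $T_{ij}$ are independent over $j$. Their union has conditional probability at most $d_i(a^*)<\epsilon$, where $a^*$ is the largest light $a_r$ with $i_r=i$. Hence $\sum_j\Pr(T_{ij}\mid Y_i)\le2\epsilon$. Symmetrically, $\sum_i\Pr(T_{ij}\mid Y_j')\le2\epsilon$. Events that share no variable are independent, so
$$
\mathbb E[J(J-1)]\le4h^2,\qquad \mathbb E[JL]\le2h(\ell+2\epsilon),\qquad \mathbb E[L(L-1)]\le\ell(\ell+4\epsilon).
$$

By the Cauchy–Schwarz inequality,
$$
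\ell^2\le\Pr(L\ge1)\,\mathbb E L^2\le\alpha\ell(1+\ell+4\epsilon),
$$
so $\ell=O(\alpha)$. Combining these bounds with (7),
$$
\mathbb E\binom N2\le2h^2+2h(\ell+2\epsilon)+\frac{\ell(\ell+4\epsilon)}2=O\!\left(\frac{\alpha}{\log(1/\alpha)}\right).
$$
All implied constants are absolute. ∎

### B.4 Proof of part 4

The upper bound is part 2. For the lower bound we construct an associated copula. Fix $\epsilon\in(0,1)$ and $K>0$, and let $c\to\infty$. All $o(1)$ terms below are uniform in the points and sets involved.

**Step 1: mass on two curves.** For $|x|\le K$, put
$$
a(x)=1-\Phi(c+x),\qquad b(x)=\Phi(x-c),\qquad \gamma(x)=(1-a(x),\,b(x)).
$$
The curve $\gamma$ increases in both coordinates and lies near the corner $(1,0)$ of the unit square. Let $\zeta$ be the measure on it whose density in $x$ is
$$
(1-\epsilon)\,e\,(2\pi c)^{-1}\exp(-c^2-x^2).
$$

Let $-K\le x_1\le x_2\le K$ and $d=x_2-x_1$. By Mills' ratio,
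$$
a(x_1)b(x_2)=\{1+o(1)\}(2\pi c^2)^{-1}\exp\{-c^2+cd-(x_1^2+x_2^2)/2\}.
$$
On $[x_1,x_2]$ we have $x^2\ge(x_1^2+x_2^2)/2-Kd$. Also $e\,c\,d\exp\{-(c-K)d\}\le c/(c-K)$. Hence
$$
\zeta(\gamma[x_1,x_2])\le\{1-\epsilon+o(1)\}\,a(x_1)b(x_2). \tag{8}
$$

Let $\Xi$ be the sum of $\zeta$ and its reflection under $(u,v)\mapsto(v,u)$. The two marginals of $\Xi$ are equal. Their Lebesgue density is $O(\exp(-c^2/2+cK))=o(1)$, and they put equal mass on the two halves of $(0,1)$.

Subtract this marginal from Lebesgue measure. Let $\omega_-$ and $\omega_+$ be the restrictions of the remainder to $(0,1/2]$ and $(1/2,1)$. They have the same mass $M\le1/2$. Put
$$
\nu_\pm=M^{-1}\omega_\pm\otimes\omega_\pm,\qquad Q=\Xi+\nu_-+\nu_+.
$$
Then $Q$ is an exchangeable probability measure with uniform marginals.

**Step 2: $Q$ is associated.** For an increasing set $U$, let $a_U=\sup\{a(x):\gamma(x)\in U\}$, with $\sup\varnothing=0$. Define $a_U^*$ in the same way from the reflected curve. The set $U$ contains the strips $\{u>1-a_U,\ v>1/2\}$ and $\{v>1-a_U^*,\ u>1/2\}$. Together with the bound on the marginal density of $\Xi$, this gives
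$$
\nu_+(U)\ge\{1-o(1)\}(a_U+a_U^*),\qquad \Xi(U)\le o(1)(a_U+a_U^*). \tag{9}
$$
For a decreasing set $D$, the same bounds hold with $\nu_-$, with $b_D=\sup\{b(x):\gamma(x)\in D\}$, and with its reflected version $b_D^*$.

Call an increasing set *small* if it misses $(0,1/2]^2$. Call a decreasing set *small* if it misses $(1/2,1)^2$. Every increasing set is small or has a small complement. For two increasing sets $U_1,U_2$, there are three cases.

- *Both are small.* By (9), $Q(U_i)\le\{1+o(1)\}\nu_+(U_i)$. Since $\nu_+/M$ is a product probability measure,
$$
Q(U_1\cap U_2)\ge M^{-1}\nu_+(U_1)\nu_+(U_2)\ge2\nu_+(U_1)\nu_+(U_2)\ge Q(U_1)Q(U_2)
$$
for large $c$.
- *Both complements are small.* The same argument applies to the complements, with $\nu_-$.
- *After relabelling, $U=U_1$ and $D=U_2^c$ are small.* Then $U\cap D$ misses both blocks. By (8) and (9),
$$
Q(U\cap D)=\Xi(U\cap D)\le\{1-\epsilon+o(1)\}(a_Ub_D+a_U^*b_D^*)\le Q(U)Q(D)
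$$
for large $c$.

In each case $U_1$ and $U_2$ are non-negatively correlated, so $Q$ is associated.

**Step 3: passing to counts.** Let $(V_1,V_2)\sim Q$ and $X_s=F^{-1}(V_s)$. Here $F$ is the Poisson CDF with mean $\mu\to\infty$ for the BT, or the $\mathsf{Bin}(1/2,n)$ CDF with $n\to\infty$ for FET. The pair is exchangeable and associated. The Normal approximations to the Poisson, Binomial and hypergeometric distributions give, pointwise in $(V_1,V_2)$,
$$
p\longrightarrow2\left\{1-\Phi\left(\frac{|\Phi^{-1}(V_1)-\Phi^{-1}(V_2)|}{\sqrt2}\right)\right\}. \tag{10}
$$

On both curves the limit is $t_c=2\{1-\Phi(\sqrt2c)\}$, and $t_c\sim\exp(-c^2)/(\sqrt\pi c)$. Given a small $t$, choose $c$ with $t_c=(1-\epsilon)t$. By Fatou's lemma, the supremum of $\Pr(p\le t)$ is at least the total mass of $\Xi$. This mass equals
$$
\{1+o(1)\}(1-\epsilon)^2\,e\,t\,\pi^{-1/2}\int_{-K}^K\exp(-x^2)\,dx .
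$$
Let $t\to0$, and then let $\epsilon\to0$ and $K\to\infty$. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** By exchangeability it suffices to treat $A^+$. This set is monotone and misses the diagonal, so $A^+\subset\{(x,y):x>y\}$. Let $W'$ be an independent copy of $W$ and put $\sigma=f_W-f_{W'}$. Then
$$
\Pr(X\in A^+)-\Pr(Y\in A^+)=\frac12\,\mathbb E\sum_{(x,y)\in A^+}\sigma(x)\sigma(y).
$$
Let $B$ be the set of $(x,y)$ for which neither $(x,y)$ nor $(y,x)$ is in $A^+$. Since $\sum_x\sigma(x)=0$,
$$
2\sum_{A^+}\sigma(x)\sigma(y)=-\sum_B\sigma(x)\sigma(y).
$$
So it suffices to show that the sum over $B$ is non-negative.

By monotonicity, if $(x,y)\in B$, then $B$ contains every pair whose two entries lie between $x$ and $y$. Changing the sign of $\sigma$ if needed, assume $\sigma\le0$ on $\{x\le c\}$ and $\sigma\ge0$ on $\{x>c\}$. Put
$$
I=\{y\le c:(c+1,y)\in B\},\qquad J=\{x>c:(x,c)\in B\}.
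$$
Then $I\times I$ and $J\times J$ are contained in $B$. Every pair in $B$ with one entry at most $c$ and the other above $c$ lies in $I\times J$ or $J\times I$. All other pairs in $B$ contribute non-negative terms. Therefore
$$
\sum_B\sigma(x)\sigma(y)\ge\sigma(I)^2+\sigma(J)^2+2\sigma(I)\sigma(J)\ge0,
$$
where $\sigma(I)=\sum_{x\in I}\sigma(x)$.

**Part 2.** For $0\le\rho<\rho'<1$, write
$$
Z_s=\sqrt\rho\,W_0+\sqrt{\rho'-\rho}\,W+\sqrt{1-\rho'}\,\varepsilon_s
$$
with independent standard Normal variables. Fix $W_0$. Given $W$, the counts are independent with a common mass function, which has monotone likelihood ratio in $W$ because it is obtained by binning a Normal location family.

By part 1, applied given $W_0$, the rejection probability does not decrease if the two counts receive independent copies of $W$. The resulting pair has correlation $\rho$. At $\rho=1$ the counts are equal and the test accepts.

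**Part 3.** For $0<\delta<1/2$, let $f(u)=\delta-\mathbf 1\{u\le\delta\}$ and $g(v)=\mathbf 1\{v>1-\delta\}-\delta$. Then $1+f(u)g(v)$ is a copula density. It is TP$_2$, because its $2\times2$ minors equal $\{f(u')-f(u)\}\{g(v')-g(v)\}\ge0$ for $u<u'$ and $v<v'$.

Let $E\subset(0,1)^2$ be the set where the limit in (10) is less than $t$. It has Lebesgue measure $t$. Under the uniform distribution, the conditional probability of $E$ given $\{u\le\delta\}$, given $\{v>1-\delta\}$, or given both, tends to $1$ as $\delta\to0$. Hence
$$
\int_Ef(u)g(v)\,du\,dv=\delta^2\{1+1-1-t+o(1)\}>0
$$
for small $\delta$. So the copula gives $E$ probability greater than $t$. The Poisson pairs generated from it are TP$_2$ by P2). By (10) and Fatou's lemma, they satisfy $\Pr(p\le t)>t$ for large $\mu$. ∎

## Appendix D. Proof of Theorem 4

Let $I_0$ index the true null hypotheses. Let $R^{(i)}$ be the number of BH rejections when $p_i$ is set to $0$; it is independent of $p_i$. Hypothesis $i$ is rejected exactly when $p_i\le\alpha R^{(i)}/m$, and in that case there are $R^{(i)}$ rejections. So
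$$
\mathrm{FDR}=\sum_{i\in I_0}\mathbb E\left[\frac{\mathbf 1\{p_i\le\alpha R^{(i)}/m\}}{R^{(i)}}\right].
$$
If $\Pr(p_i\le t)\le\kappa t$ for all $i\in I_0$ and $t\le\alpha$, this is at most $\kappa\pi_0\alpha$. Theorems 1–3 give $\kappa=1$, $\Psi(\alpha)/\alpha$, $2$ and $e$ in the four cases. The second value uses the convexity of $\Psi$ on $[0,1/2]$.

For the last claim, fix $0<\kappa<\min\{e,1/\alpha\}$ and $\kappa'\in(\kappa,e)$. Let $m\to\infty$, $r=\lceil\sqrt m\rceil$ and $t=\alpha r/m$. Take $m_1=\lceil(1-\kappa\alpha)r\rceil$ false null hypotheses with independent counts. Choose their parameters so that all their p-values are at most $t$ with probability tending to $1$.

By Theorem 2(4), the null pairs can be chosen associated with $\Pr(p_i\le t)\ge\kappa't$. The number of null p-values at most $t$ is then Binomial with mean at least $\{1-o(1)\}\kappa'\alpha r$. So it is at least $\kappa\alpha r$ with probability tending to $1$.

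On these events, at least $r$ p-values are at most $\alpha r/m$, and the BH procedure makes at least $r$ rejections. Its false discovery proportion is then at least $1-m_1/r$, which tends to $\kappa\alpha$. Letting $\kappa$ increase to $\min\{e,1/\alpha\}$ completes the proof. ∎

## Appendix E. Proof of Theorem 5

**Step 1.** Fix $x,y\in\mathbb N$, and define $a,b$ by $\Phi(-a)=\Pr(X_1\le x)$ and $\Phi(-b)=\Pr(X_2\le y)$. As $\mu\to\infty$, we have $\Pr(X_1\le x)\sim e^{-\mu}\mu^x/x!$. By Mills' ratio, $a^2$ and $b^2$ are both $2\mu+O(\log\mu)$. Hence $a-b\to0$ and
$$
e^{-a^2/2}\sim\sqrt{4\pi\mu}\;e^{-\mu}\mu^x/x!,
$$
and similarly for $b$.

The bivariate Normal density can be written as
$$
\varphi_\rho(a,b)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\left\{-\frac{a^2+b^2}{2(1+\rho)}-\frac{\rho(a-b)^2}{2(1-\rho^2)}\right\}.
$$
Expanding its exponent around $(a,b)$ and using dominated convergence gives
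$$
\Pr(Z_1\ge a,Z_2\ge b)\sim\frac{(1-\rho^2)^2\,\varphi_\rho(a,b)}{(a-\rho b)(b-\rho a)}.
$$
Therefore, for a factor $K_\mu$ that does not depend on $(x,y)$,
$$
\Pr(X_1\le x,X_2\le y)\sim K_\mu\left(\frac{\mu^{x+y}}{x!\,y!}\right)^{1/(1+\rho)}.
$$
Cells with a smaller total are of smaller order, so $\Pr(X_1=x,X_2=y)$ has the same asymptotic form. This proves (4). It also shows that, given a total of at most $n$, the total equals $n$ with probability tending to $1$.

**Step 2.** Let $P_n$ be the limit distribution in (4). By the de Moivre–Laplace local limit theorem and the Gaussian tail bound for Binomial coefficients, $(2x-n)/\sqrt n$ converges under $P_n$ to a centered Normal variable with variance $1+\rho$. So $P_n(p\le\lambda)>\lambda$ for large $n$. Also, for large $n$,
$$
P_n(p=2^{1-n})\ge\frac{2}{(n+1)2^{n/(1+\rho)}}>\frac{2^{1-n}}\alpha .
$$
Fix such an $n$. By Step 1, for large $\mu$ a pair in group 1, whose total is at most $n$, has $p\le\lambda$ with conditional probability above $\lambda$. It has $p=2^{1-n}$ with conditional probability above $2^{1-n}/\alpha$.

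Group 2 has probability tending to $1$ as $\mu\to\infty$, and $(Z_1-Z_2)/\sqrt2$ has variance $1-\rho$. By (10), the conditional probability of $p\le\lambda$ in group 2 is below $\lambda$ for large $\mu$. Fix such a $\mu$.

**Step 3.** Let $m\to\infty$, and let $L$ be the number of p-values in group 1 that equal $2^{1-n}$. By the law of large numbers, with probability tending to $1$,
$$
\hat\pi_1<1,\qquad\hat\pi_2=1,\qquad\alpha L>2^{1-n}N_1 .
$$
On this event, (3) gives $w_1=\hat\pi_1N_1/m\le N_1/m$. So $L\ge1$ weighted p-values are at most $2^{1-n}N_1/m<\alpha L/m$, and the procedure makes at least one rejection. All null hypotheses are true, so its FDR tends to $1$. ∎
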